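# Sharp limits for detecting diffusion anisotropy from a single noisy trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-particle tracking usually records the position of a tracer but not its orientation. We ask when one planar trajectory, observed with independent Gaussian errors of known variance, reveals that the tracer is anisotropic. Takanami et al. computed the eigenvalue that destabilizes the isotropic fixed point of the expectation-maximization (EM) algorithm for an infinitely long, noiseless trajectory. We obtain this eigenvalue at every noise level and determine the limit of detection over all tests.

Let $n$ be the number of displacements, and let $\ell$ and $\tau$ be the time scales, in frames, of the noise and of the orientation. If the rotational diffusion coefficient is known, the detection threshold for the relative anisotropy is $[\ell^2(\ell+\tau)/(n\tau^2)]^{1/4}$, up to factors that depend only on the error probabilities. When $n/(\ell+\tau)\to\infty$, we find the exact optimal power and attain it with the eigenvalue statistic. If the rotational coefficient is unknown and $n/\ell\to\infty$, the worst-case cost is a factor of order $(\log\log(n/\ell))^{1/4}$, and we find its sharp constant. The detection limits hold both for the Itô-discretized model and for the exactly sampled Langevin equation.

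## I. Introduction

Many tracers used in microscopy are elongated, yet too small for their orientation to be resolved. Their shape must then be inferred from the motion of their center. It is therefore useful to know how long and how precise a trajectory must be before any analysis can detect anisotropy.

We use the model of Han et al. [2]. A planar particle has diffusion coefficients $D_a\ge D_b\ge0$ along its two axes. Its angle $\theta$ is a Brownian motion with coefficient $D_\theta$ and a uniform initial value. Put $\bar D=(D_a+D_b)/2>0$ and $\Delta D=D_a-D_b$. Given the angles, the position diffuses with covariance rate

$$
\Sigma(\theta)=2\bar D\,I+\Delta D\begin{pmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{pmatrix}.
$$

We observe $n+1$ positions $(X_j,Y_j)$ at intervals $\Delta t$. Each coordinate carries an independent Gaussian error of known standard deviation $\epsilon\ge0$. The starting point is unknown, so the data are the $n$ displacements.

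The mean-squared displacement does not depend on $\Delta D$, and earlier methods use fourth-order statistics [2–4]. A recent method uses turning angles for ensembles of trajectories with fixed random axes, and assesses noise by simulation [5]. The closest work is that of Takanami et al. [1], who maximize the likelihood of the Itô-discretized model by EM. For $\epsilon=0$ and $n\to\infty$, they report the symmetry-breaking eigenvalue

$$
q=1+\delta^2\Big(\frac1{e^{4D_\theta\Delta t}-1}+\frac12\Big),\qquad \delta=\frac{D_a-D_b}{D_a+D_b}.\tag{1}
$$

For noisy, finite trajectories they find numerically a threshold of order $n^{-1/4}$. They do not prove a lower bound for other tests.

In statistics, Carrasco, Hu and Ploberger [6] showed that tests based on second derivatives of the likelihood are optimal against hidden parameter fluctuations of size $n^{-1/4}$. That exponent and that principle are theirs. In their asymptotics the observation model and the hidden dynamics stay fixed. In tracking, the noise and the orientation each have a time scale, which can be comparable to one frame or to the whole record.

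Here we treat all of these scales together. Theorem 1 extends Eq. (1) to noisy data and corrects its exponent. Theorem 2 gives the order of the detection threshold with no restriction on the time scales. Theorem 3 gives the exact asymptotic power, and Theorem 4 treats unknown $D_\theta$.

## II. Results

### A. Setting

Define

$$
s=2\bar D\Delta t,\qquad \gamma=4D_\theta\Delta t,\qquad \kappa=\epsilon^2/s,\qquad \ell=\sqrt{1+4\kappa},\qquad \phi(t)=2\theta(t\Delta t).
$$

The orientation enters the $j$th displacement through a complex number $u_j$. We consider two models.

* **Model D**, the discretization in [1]: $u_j=e^{i\phi(j-1)}$ and $\gamma\in[0,\infty]$. The value $\infty$ means independent angles.
* **Model L**, the exactly sampled Langevin equation: $u_j=\int_{j-1}^je^{i\phi(t)}dt$ and $\gamma\in[0,\infty)$.

The Toeplitz kernel $K_{jk}=E\,u_j\bar u_k$ equals $e^{-\gamma|j-k|}$ in model D and $\int_{j-1}^j\int_{k-1}^ke^{-\gamma|t-t'|}dt\,dt'$ in model L. Its sum over all lags is $\tau_\infty=\coth(\gamma/2)$ and $\tau_\infty=2/\gamma$, respectively. Set

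$$
\tau=\min(n,\tau_\infty),\qquad m=\frac n{\ell+\tau},\qquad \nu=\frac n\ell .
$$

Let $L$ be the $n\times n$ tridiagonal matrix with $2$ on the diagonal and $-1$ beside it. Put $A=(I+\kappa L)^{-1}$, $B_{jk}=A_{jk}^2$ and $U=\operatorname{diag}(u)$. Given $u$, the vector $W_j=\Delta X_j+i\Delta Y_j$ is centered Gaussian with

$$
E[WW^*\mid u]=2sA^{-1},\qquad E[WW^{\top}\mid u]=2s\delta U.\tag{2}
$$

We write $P_\delta$ for the law of $W$, and $P_0$ for the isotropic law with the same $n,s,\epsilon$.

For two kernels define

$$
J(K,K')=\operatorname{tr}(BKBK'),\qquad 
\mathcal I(K,K')=\int_{-\pi}^{\pi}\hat B(\omega)^2\hat K(\omega)\hat K'(\omega)\frac{d\omega}{2\pi}.
$$

Here $\hat K$ is the Fourier series of $K$, which exists for $\gamma>0$, and

$$
\hat B(\omega)=\frac{\beta}{1+\big(\frac{\ell^2-1}{2\ell}\big)^2\sin^2(\omega/2)},\qquad \beta=\frac{\ell^2+1}{2\ell^3}.\tag{3}
$$

We abbreviate $J=J(K,K)$ and $J'=J(K',K')$. For a trial kernel $K'$, our statistic is

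$$
S=\frac14\sum_{j,k}K'_{jk}\big(v_j^2\bar v_k^2-4A_{jk}v_j\bar v_k+2A_{jk}^2\big),\qquad v=\frac{AW}{\sqrt{2s}},\qquad Z=\frac{2S}{\sqrt{J'}}.\tag{4}
$$

Let $\hat s$ be the largest positive stationary point of the isotropic likelihood. We write $\hat S,\hat J',\hat Z,\hat\nu$ for the quantities computed with $\hat s$ in place of $s$. They require no knowledge of $\bar D$. If $\hat s$ does not exist, we set $\hat S=\hat Z=0$ and report isotropy. Finally, $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### B. Stability analysis of the EM algorithm with noise

**Theorem 1.** Consider the EM algorithm for model D. Let $K'$ be the model D kernel of a trial value $\gamma^*=4D_\theta^*\Delta t\in(0,\infty]$.

(a) For every $n$ and $\epsilon$, the isotropic fixed points are the stationary points of the isotropic likelihood, with $D_\theta^*$ arbitrary. At $\hat s$, the eigenvalue in the direction $D_a-D_b$ is $q=1+2\hat S/n$.

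(b) Let the data follow either model, with $s$, $\epsilon$, $\delta$ and $\gamma>0$ fixed. As $n\to\infty$,

$$
q\to1+\tfrac12\delta^2\,\mathcal I(K,K')\quad\text{in probability},\qquad\text{and }\ \mathcal I(K,K')>0.\tag{5}
$$

(c) For fixed $s$, $\epsilon$ and $\gamma>0$, uniformly in $\delta\in[0,1]$ as $n\to\infty$,

$$
P_\delta(q>1)=\Phi\Big(\frac{\delta^2\sqrt n\;\mathcal I(K,K')}{2\sqrt{\mathcal I(K',K')}}\Big)+o(1).
$$

For noiseless data from model D, the limit in Eq. (5) is

$$
1+\delta^2\Big(\frac1{e^{4(D_\theta+D_\theta^*)\Delta t}-1}+\frac12\Big).
$$

Thus Eq. (1) is the case $D_\theta^*\downarrow0$. The finite-sample eigenvalue in [1] agrees with ours at $\epsilon=0$, but its factor $e^{-\gamma^*|j-k|}$ is omitted there when the average is taken. The conclusion $q>1$ is unaffected.

For data from model L, $\mathcal I(K,K')\le2/\gamma$, since $\hat K\le2/\gamma$, $\hat B\le1$ and $\hat K'$ has mean $1$. The term $1/2$ that survives in Eq. (1) as $D_\theta\to\infty$ is therefore an effect of the discretization.

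### C. Limit of detection

Define

$$
\delta_c=\Big(\frac{\ell^2(\ell+\tau)}{n\tau^2}\Big)^{1/4},\qquad \mu=\tfrac12\delta^2\sqrt J .
$$

In this subsection $D_\theta$ is known and $K'=K$.

**Theorem 2.** The following hold in both models, for all $n,s,\epsilon,\gamma$ and all $\delta\in[0,1]$.

(a) The total variation distance satisfies $d_{\rm TV}(P_\delta,P_0)\le C(\delta/\delta_c)^2$, where $C$ is an absolute constant.

(b) For each $\alpha\in(0,1)$ there is $C_\alpha$, depending only on $\alpha$, with the following property. If $\delta\ge C_\alpha\delta_c$, the test $\hat Z>\sqrt{2/\alpha}$ has error probability at most $\alpha$ under both $P_0$ and $P_\delta$.

There are three regimes.

| Regime | Order of $\delta_c$ |
|---|---|
| Fast rotation, $\tau\le\ell$ | $\ell^{3/4}\tau^{-1/2}n^{-1/4}$ |
| Resolved rotation, $\ell\le\tau<n$ | $\ell^{1/2}(n\tau)^{-1/4}$ |
| Slow rotation, $\ell\le\tau=n$ | $\ell^{1/2}n^{-1/2}$ |

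Let $\pi_\alpha$ be the largest power against $P_\delta$ of a test of level $\alpha$ under $P_0$. Such a test may use all the parameters.

**Theorem 3.** Fix $\alpha\in(0,1)$. In either model, let all other parameters vary along a sequence.

(a) If $m\to\infty$, then $J\sim n\mathcal I(K,K)$, and for every fixed $z$,

$$
\pi_\alpha=\Phi(\mu-z_\alpha)+o(1),\qquad P_\delta(\hat Z>z)=\Phi(\mu-z)+o(1).
$$

Hence the test $\hat Z>z_\alpha$ has asymptotic level $\alpha$ and is asymptotically most powerful.

(b) If $\nu\to\infty$, $n\gamma\to g<\infty$ and $\delta^2n\beta\to\sigma^2<\infty$, then

$$
\pi_\alpha\to\inf_{t\ge0}\{t\alpha+E(\Lambda_\infty-t)_+\},\qquad 
\Lambda_\infty=E_\psi\exp\Big(\sigma\operatorname{Re}\int_0^1e^{-i\psi}d\mathcal W-\frac{\sigma^2}2\Big).
$$

Here $\mathcal W$ has independent standard Brownian real and imaginary parts. The process $\psi$ is an independent Brownian motion with variance rate $2g$ and a uniform initial phase.

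As an example, take the case $\gamma=\gamma^*=\infty$ studied numerically in [1], with $\ell$ fixed. By Theorem 1(c), the anisotropy at which $P_\delta(q>1)$ reaches $75\%$ is

$$
\Delta D\sim 2\sqrt{2z_{1/4}}\;\bar D\,\Big[\frac{4\ell^5(\ell^2+1)}{n(\ell^4+6\ell^2+1)}\Big]^{1/4},\qquad 2\sqrt{2z_{1/4}}\approx2.32 .\tag{6}
$$

### D. Unknown rotational diffusion coefficient

Fix $\eta\in(0,1)$. Put $a=(1+\eta)^{1/4}$ and $b(\nu)=\sqrt{2\log\log\nu}$. Let $\hat Z_k$ be the statistic for the trial value $\gamma_k=a^k/n$. The *scan test* reports anisotropy if $\hat\nu>3$ and, for some integer $k\ge0$ with $a^k\le\hat\nu^2$,

$$
\hat Z_k>t_k:=a\sqrt{2\log(k+1)}+\sqrt{b(\hat\nu)} .
$$

It uses neither $\bar D$ nor $D_\theta$.

**Theorem 4.** Fix either model, and let $n,s,\epsilon$ vary so that $\nu\to\infty$.

(a) The false-alarm probability of the scan test tends to $0$. Its power tends to $1$ uniformly over all $(\delta,\gamma)$ with $\mu\ge(1+\eta)b(\nu)$.

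(b) For any sequence of tests, even one that knows $s$, the infimum of the power over $\{(\delta,\gamma):\mu=(1-\eta)b(\nu)\}$ is at most the false-alarm probability plus $o(1)$.

In this worst-case sense, the boundary for unknown $D_\theta$ is $\delta^4J=8\log\log\nu$.

## III. Discussion

The criterion $q>1$ has asymptotic false-alarm probability $1/2$. This agrees with the finding in [1] that about half of the spherical tracers were classified as isotropic. In model D with the correct trial value and $m\to\infty$, moving the cutoff to $q>1+z_\alpha\sqrt{\hat J'}/n$ gives an asymptotically optimal test of level $\alpha$.

The results also quantify the cost of noise. For fast rotation and large noise, the required number of frames grows as $\epsilon^3$. At signal-to-noise ratio one, where $\ell^2=5$, Eq. (6) requires about 24 times as many frames as without noise.

We have assumed planar motion, known $\epsilon$ and no motion blur. The constants in Theorem 2 are not evaluated. Theorem 1 concerns local stability, and we make no claim about the global maximum of the likelihood.

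## IV. Method

The statistic $S$ is a fourth-degree Wick polynomial, and we expand it conditionally on the angles. The moments of $u$ are bounded by Gaussian moments. Inequalities of this type are known for plane rotators [7]; our short proof uses the Coulomb-gas form of Brownian phase moments [8]. One graph estimate then bounds the error terms uniformly in $\ell$ and $\tau$. The scale $\ell$ is familiar from the estimation of diffusions under noise [9].

The lower bounds use the truncated second-moment method [10]. The mixture over scales that produces the iterated logarithm follows [10, 11].

We use two standard facts about Gaussian polynomials.

* **Diagram formula** [12]. The expectation of a product of Wick products is the sum over pairings that have no pair inside one factor. Joint cumulants retain only the connected pairings.
* **Fourth moment theorem** [13, Theorem 5.2.6]. If $F$ belongs to the fourth Wiener chaos and $EF^2=1$, then $d_{\rm TV}(F,N(0,1))\le(EF^4-3)^{1/2}$.

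In the appendices,

$$
\lambda=\tau/\ell,\qquad \mathcal J=m\lambda^2=\delta_c^{-4},\qquad h=\delta^2\sqrt{\mathcal J}.
$$

Note that $m\le\nu$ and $h^2\le\mathcal J\le\nu^2$. The norm $\|\cdot\|_k$ is the $L^k$ norm of a random variable. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Constants $c,C$ are absolute unless a dependence is stated.

Identify $\mathbb C^n$ with $\mathbb R^{2n}$ and put $\xi=A^{1/2}W/\sqrt s$. Given $u$, it has covariance $I+T$, where $T$ is the symmetric real-linear map

$$
Tz=\delta A^{1/2}UA^{1/2}\bar z .
$$

We have $\|T\|\le\delta$ and $\operatorname{tr}T=0$. For a second such map, built from $\delta'$ and $u'$,

$$
\operatorname{tr}(TT')^p=2(\delta\delta')^p\operatorname{Re}\operatorname{tr}(AUA\bar U')^p .\tag{7}
$$

## Appendix A: Matrix and moment estimates

**Lemma 1.**

(i) The entries of $A$ lie in $[0,1/\ell]$, and its row sums are at most $1$.

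(ii) The row sums of $B$ are at most $\beta\in[1/(2\ell),1/\ell]$. Moreover, $\sum_k|j-k|B_{jk}\le\beta\ell/2$ and $\operatorname{tr}A^2=\sum_{j,k}B_{jk}\ge n\beta-2$.

(iii) For $\gamma>0$, $\tau_\infty(1-|\omega|/\gamma)\le\hat K(\omega)\le\tau_\infty$. Within one model, $\gamma\le\gamma'\le a\gamma$ implies $a^{-1}K\preceq K'\preceq aK$.

(iv) For $\gamma,\gamma'>0$, $\;0\le n\mathcal I(K,K')-J(K,K')\le3\tau_\infty\tau'_\infty/\ell^2$.

*Proof.* Put $r=(\ell-1)/(\ell+1)$. On the infinite lattice, the inverse of $I+\kappa L$ is $A^\infty_{jk}=r^{|j-k|}/\ell$, which has row sums $1$. The discrete maximum principle, with boundary sites $0$ and $n+1$, gives $A_{jk}\ge0$ and

$$
0\le A^\infty_{jk}-A_{jk}\le(r^{j+k}+r^{2n+2-j-k})/\ell .
$$

This proves (i).

The entrywise square $B^\infty$ of $A^\infty$ has Fourier series (3). Its first absolute moment is $2\beta r^2/(1-r^4)\le\beta\ell/2$. Also,

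$$
\sum_{j,k=1}^n(B^\infty-B)_{jk}\le\frac4{\ell^2}\Big(\frac r{1-r}\Big)^2\le1.\tag{8}
$$

These facts give (ii).

Write $K_d$ for the value at lag $d$. Then $\sum_d|d|K_d$ equals $\tau_\infty/\sinh\gamma$ in model D and $\tau_\infty/\gamma$ in model L. The first claim of (iii) follows from $1-\cos x\le|x|$. For $0<\gamma<\infty$, Poisson summation gives

$$
\hat K(\omega)=\sum_{y\in\omega+2\pi\mathbb Z}\frac{2\gamma\,w(y)}{\gamma^2+y^2},
$$

with $w=1$ in model D and $w(y)=\sin^2(y/2)/(y/2)^2$ in model L. Termwise comparison proves the second claim.

For (iv), the entries of $KB^\infty K'$ are at most $\tau_\infty\tau_\infty'/\ell^2$. By Eq. (8), replacing both copies of $B$ by the $n\times n$ section of $B^\infty$ increases $J(K,K')$ by at most twice this amount. The new trace is a sum over closed walks with steps $d_1,\dots,d_4$. In $n\mathcal I$ each walk is counted $n$ times, and the boundary removes at most $\frac12\sum_i|d_i|$ of these placements. Each kernel decreases in $|d|\ge1$, so $|d|$ times its value at $d$ is at most half its total sum. Summing the other three steps freely bounds the loss by $\beta^2\tau_\infty\tau'_\infty$. ∎

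**Lemma 2.** Moments with unequal numbers of factors $u$ and $\bar u$ vanish, and

$$
0\le E\prod_{i=1}^pu_{j_i}\bar u_{k_i}\le\sum_{\pi\in\mathfrak S_p}\prod_{i=1}^pK_{j_ik_{\pi(i)}}.
$$

The right side is the corresponding moment of a circular complex Gaussian vector with covariance $K$.

*Proof.* The first claim follows from the uniform initial phase. Take times $t_1\le\dots\le t_p$ and $t'_1\le\dots\le t'_p$, and let $N(t)=\#\{i:t_i>t\}-\#\{i:t_i'>t\}$. Since $N$ is integer valued,

$$
E\,e^{i\sum_k(\phi(t_k)-\phi(t_k'))}=e^{-\gamma\int N^2}\le e^{-\gamma\int|N|}=\prod_ke^{-\gamma|t_k-t_k'|}.
$$

The last product is one term of the sum over permutations. This proves the claim for model D, with $\gamma=\infty$ obtained as a limit. Integration over the frames proves it for model L. ∎

Call a matrix *local* if its entries are $O(1/\ell)$ and its absolute row and column sums are $O(1)$. Products of local matrices are local, also when $U$ or $\bar U$ is inserted. Call a matrix *angular* if its entries are $O(1)$ and its absolute row and column sums are $O(\tau)$.

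A *diagram of order $p$* is a loopless multigraph on $2p$ vertices. Each vertex meets one edge carrying an angular matrix and two edges carrying local matrices. Its value is the sum, over all labelings of the vertices by $1,\dots,n$, of the product of the absolute matrix entries.

**Lemma 3.** A connected diagram of order $p$ has value at most $Cm\lambda^p$. Here $C$ depends only on $p$ and on the constants in the two definitions.

*Proof.* Given a spanning tree, bound each edge outside it by its largest entry, and sum the labels starting from the leaves.

If $\tau\le\ell$, choose a tree containing all $p$ angular edges. It omits $p+1$ local edges. The value is at most $Cn\tau^p\ell^{-p-1}\le2Cm\lambda^p$.

If $\tau>\ell$, note that the local edges form $k\le p$ cycles. Delete one edge from each cycle and join the resulting paths by $k-1$ angular edges. The value is at most $Cn\ell^{-k}\tau^{k-1}=C(n/\tau)\lambda^k\le2Cm\lambda^p$. ∎

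In particular, $J\le C\mathcal J$. Now apply Lemmas 2 and 3 to Eq. (7). The $k$th moment of $\operatorname{tr}T^{2p}$ is bounded by $\delta^{2pk}$ times a sum of diagrams of order $pk$, each with at most $k$ components. Therefore

$$
\|\operatorname{tr}T^4\|_k\le C_kh^2,\qquad \|\operatorname{tr}T^6\|_k\le C_kh^3m^{-1/2}.\tag{9}
$$

For $k=1$ this holds for all parameters. For integers $k\ge2$ it holds when $m\ge1/2$.

Let $T'$ be an independent copy of $T$. In $E|\operatorname{tr}(AUA\bar U')^2|^2$, every angular edge joins the two cycles. All diagrams are thus connected, and

$$
\|\operatorname{tr}(TT')^2\|_2\le Ch^2m^{-1/2}.\tag{10}
$$

**Lemma 4.** Put $Q=u^*BK'Bu$.

(i) Suppose that $\nu\to\infty$, $n\gamma\to g<\infty$, and $K'$ has parameter $\gamma'$ with $n\gamma'\to g'<\infty$. Then $\mathcal J\asymp(n\beta)^2$. On a suitable probability space, almost surely,

$$
\frac Q{(n\beta)^2}\to\int_0^1\!\!\int_0^1e^{-g'|x-y|}e^{i(\psi(x)-\psi(y))}dx\,dy,
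$$

with $\psi$ as in Theorem 3. The limit is positive if $g'>0$ or $g=g'=0$.

(ii) There are absolute constants $c>0$ and $\nu_0\ge12$ such that $J\ge c\mathcal J$ whenever $\nu\ge\nu_0$. If $m\to\infty$, then $J\sim n\mathcal I(K,K)$.

*Proof.* We use $2/\gamma\le\tau_\infty\le1+2/\gamma$.

(i) Here $\tau\asymp n$, which gives the order of $\mathcal J$. By Brownian scaling, realize the paths so that $\phi(n\,\cdot)\to\psi$ uniformly. By Lemma 1(ii), the rows of $B/\beta$ are subprobability vectors. Their average mass tends to $1$, and their mean jump is $o(n)$. Hence

$$
\frac1n\sum_j\big|(Bu)_j/\beta-e^{i\psi(j/n)}\big|\to0.\tag{11}
$$

Also $K'_{jk}-e^{-g'|j-k|/n}\to0$ uniformly, and the limit follows. For $g'>0$ the exponential kernel is strictly positive definite. For $g=g'=0$ the limit is $1$.

(ii) If $m>1$, then $\tau=\tau_\infty$. On $|\omega|\le1/(\ell+\tau)$ we have $\hat K\ge\tau/2$ and $\hat B\ge\beta/2$. Thus $n\mathcal I(K,K)\ge c\mathcal J$, while the error in Lemma 1(iv) is at most $3\mathcal J/m$. This settles the case of large $m$.

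If the lower bound failed, there would be a sequence with $\nu\to\infty$, $m$ bounded and $J/\mathcal J\to0$. Then $\tau\asymp n$, so $n\gamma$ is bounded. Along a subsequence, (i) applies with $K'=K$. Since $EQ=J$, Fatou's lemma gives a contradiction. ∎

## Appendix B: Fixed point analysis of the EM algorithm

### 1. The eigenvalue

*Proof of Theorem 1(a).* Let $p$ be the likelihood. The M-step sets $D_a$ equal to the posterior mean of the summed squared displacements along the first axis, divided by $2n\Delta t$. By Fisher's identity [14], this update is

$$
D_a\mapsto D_a+\frac{2D_a^2}{n}\,\partial_{D_a}\log p,
$$

and likewise for $D_b$. At $D_a=D_b$ the data are independent of the angles, so $D_\theta^*$ is unchanged. The likelihood is symmetric in $D_a$ and $D_b$, which gives the description of the fixed points.

By the same symmetry, $(1,-1,0)$ is an eigenvector of the linearized map. Differentiation at a fixed point gives

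$$
q=1+n^{-1}\partial_\delta^2\log p\,\big|_{\delta=0}.
$$

Given $u$, the Gaussian density satisfies the heat equation in its covariance. Its $k$th derivative in $\delta$ at $0$, divided by the isotropic density, is therefore the Wick polynomial $:\!(\operatorname{Re}\sum_j\bar u_jv_j^2)^k\!:$. Averaging over $u$ gives $0$ for $k=1$. For $k=2$ it gives $\frac12\sum K'_{jk}:\!v_j^2\bar v_k^2\!:$. Under isotropy $Ev_j\bar v_k=A_{jk}$ and $Ev_jv_k=0$, so this equals $2S$. ∎

### 2. Fluctuations of the statistic

Call $K'$ *admissible*, with constant $\Gamma$, if it is positive semidefinite, has entries in $[0,1]$ and row sums at most $\Gamma\tau$, and satisfies $J'\ge\mathcal J/\Gamma$. For $\nu\ge\nu_0$, the kernel $K$ is admissible with an absolute constant, and $m\ge1/2$.

Realize $\xi=G\zeta$, where $G=(I+T)^{1/2}$ and $\zeta$ is standard normal and independent of $u$. Let $S^0$ and $Z^0$ be the statistics computed from $\zeta$ instead of $\xi$. They have the null law and are independent of $u$.

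**Proposition 5.** Let $\nu\ge\nu_0$ and let $K'$ be admissible. With constants depending only on $\Gamma$:

(i) $EZ^0=0$, $E(Z^0)^2=1$ and $d_{\rm TV}(Z^0,N(0,1))\le Cm^{-1/2}$.

(ii) $EQ=J(K,K')\le C\mathcal J$ and $\operatorname{Var}Q\le C\mathcal J^2/m$.

(iii) $\big\|Z-Z^0-\delta^2Q/(2\sqrt{J'})\big\|_2\le Ch^{1/2}m^{-1/12}$.

(iv) Outside an event of probability at most $C\nu^{-1/3}$, the point $\hat s$ exists and

$$
|\hat s/s-1|\le\nu^{-1/3},\qquad |\hat S-S|\le C\nu^{-1/6}(1+h)\sqrt{\mathcal J},\qquad|\hat J'/J'-1|\le C\nu^{-1/3}.
$$

*Proof.* (i) The diagram formula gives $E(S^0)^2=J'/4$. The fourth cumulant of $S^0$ is a sum of connected diagrams of order $4$, so it is at most $C\mathcal J^2/m$. Apply the fourth moment theorem.

(ii) The matrix $BK'B$ has nonnegative entries. Lemma 2 gives $\operatorname{Var}Q\le\operatorname{tr}(BK'BK)^2$. Lemma 3 bounds this trace and $J(K,K')$.

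(iii) We first derive an expansion that also serves for (iv). For complex $x$ with $|x-1|\le1/2$, put

$$
A_x=(xI+\kappa L)^{-1}=\sum_{k\ge0}(1-x)^kA^{k+1}.
$$

This matrix is local, uniformly in $x$. Let $B_x$ be its entrywise square, and set

$$
V=\frac{A_xW}{\sqrt{2s}},\quad \tilde V=\frac{A_x\bar W}{\sqrt{2s}},\quad H=(1-x)A_x^2,\quad y=\delta B_xu,\quad \tilde y=\delta B_x\bar u .
$$

By Eq. (2), conditionally on $u$,

$$
EV\tilde V^\top=A_x+H,\qquad EV_j^2=y_j,\qquad E\tilde V_j^2=\tilde y_j.
$$

Every conditional covariance among $V,\tilde V$ and their conjugates is local. Indeed, with $x',x''\in\{x,\bar x\}$, it is one of $A_{x''}+(1-x')A_{x'}A_{x''}$, $\delta A_{x'}UA_{x''}$ and $\delta A_{x'}\bar UA_{x''}$.

The statistic (4), computed with $xs$ in place of $s$, extends to the holomorphic function

$$
S(x)=\frac{x^2}4\sum_{j,k}K'_{jk}\big[V_j^2\tilde V_k^2-4(A_x)_{jk}V_j\tilde V_k+2(A_x)_{jk}^2\big].
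$$

Wick ordering with respect to the conditional law gives

$$
S(x)=\frac{x^2}4\sum_{j,k}K'_{jk}\Big[:\!V_j^2\tilde V_k^2\!:+\,4H_{jk}:\!V_j\tilde V_k\!:+\,y_j:\!\tilde V_k^2\!:+\,\tilde y_k:\!V_j^2\!:+\,y_j\tilde y_k+2H_{jk}^2\Big].\tag{12}
$$

We bound the six sums.

* The conditional second moments of the first two are bounded by connected diagrams of order $2$. They are at most $C\mathcal J$.
* The conditional second moment of the third is $2\sum_{k,k'}(K'y)_k\overline{(K'y)_{k'}}\,(A_xA^{-1}A_{\bar x})_{kk'}^2$. Its mean is bounded by $C\delta^2$ times a connected diagram of order $3$, hence by $C\mathcal Jhm^{-1/2}$. The fourth is treated in the same way.
* The fifth has $L^2$ norm at most $C\delta^2\mathcal J=Ch\sqrt{\mathcal J}$, by the argument for (ii) applied to absolute values of the entries.
* The sixth is deterministic. A diagram of order $1$ bounds it by $C|x-1|^2m\lambda\le C|x-1|^2\sqrt{\nu\mathcal J}$.

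Now take $x=1$. The second and sixth sums vanish, and the fifth equals $\delta^2Q/4$. Write $S^0=\langle f,:\!\zeta^{\otimes4}\!:\rangle$ with $f$ a symmetric tensor. The first sum is then $\langle G^{\otimes4}f,:\!\zeta^{\otimes4}\!:\rangle$.

Since $\|G-I\|\le\|T\|\le1$, we have $\|G^{\otimes4}-I\|\le C\|T\|$. By Eq. (9), the first sum differs from $S^0$ in $L^2$ by at most

$$
C\sqrt{\mathcal J}\,(E\operatorname{tr}T^6)^{1/6}\le C\sqrt{\mathcal J}\,h^{1/2}m^{-1/12}.
$$

The third and fourth sums obey the same bound because $m\ge1/2$. This proves (iii).

(iv) For real $x\ge1/2$, the derivative in $x$ of the isotropic log-likelihood at $xs$ is

$$
\frac{W^*A_x^2W}{2s}-\operatorname{tr}A_x=x\operatorname{tr}(A_x^2)\,\big[\rho(x)-1+1/x\big],\tag{13}
$$

where

$$
\rho(x)=\tfrac12\xi^*F_x\xi-\operatorname{tr}F_x,\qquad F_x=\frac{A_x^2A^{-1}}{x\operatorname{tr}A_x^2}.
$$

Given $u$, the form $\rho(x)$ is centered, and $\xi$ has covariance at most $2I$. The matrices $F_x$ commute, and each of their eigenvalues has logarithmic derivative at most $3/x$ in absolute value. Therefore $\|\rho'(x)\|_2\le C\|F_x\|_F/x$.

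Put $\ell_x=\sqrt{1+4\kappa/x}\le\sqrt2\,\ell$. Lemma 1(ii), applied with $\kappa/x$, gives $x^2\operatorname{tr}A_x^2\ge n/(4\ell_x)$. Hence

$$
\|F_x\|_F^2\le4\|A_xA^{-1}\|^2\,\ell_x/n.
$$

For $x\le1$ we have $\|A_xA^{-1}\|\le2$. For $x\ge1$ we have $\|A_xA^{-1}\|\le\ell^2/(x\ell_x^2)\le1$, so $\|A_xA^{-1}\|^2\le\ell/(\sqrt x\,\ell_x)$. In both cases $\|F_x\|_F\le C\nu^{-1/2}x^{-1/4}$. Since $\rho(x)\to0$ as $x\to\infty$,

$$
\Big\|\sup_{x\ge1/2}|\rho(x)|\Big\|_2\le\int_{1/2}^\infty\|\rho'(x)\|_2\,dx\le C\nu^{-1/2}.
$$

With probability at least $1-C\nu^{-1/3}$, the supremum is below $\nu^{-1/3}/2$. Then Eq. (13) is positive at $1-\nu^{-1/3}$ and negative for all $x\ge1+\nu^{-1/3}$. This locates $\hat s$.

Let $S^\circ(x)$ be Eq. (12) without its sixth sum. The bounds above give $\|S^\circ(x)\|_2\le C(1+h)\sqrt{\mathcal J}$ on $|x-1|=1/2$. By Cauchy's formula, $\sup_{|x-1|\le0.45}|\partial_xS^\circ|$ satisfies the same $L^2$ bound. It exceeds $\nu^{1/6}(1+h)\sqrt{\mathcal J}$ with probability at most $C\nu^{-1/3}$. Since $\nu^{-1/3}<0.45$, this and the bound on the sixth sum give the estimate for $\hat S$.

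Finally, $J'$ computed at $xs$ is $x^4\operatorname{tr}(B_xK')^2$. This function is holomorphic and bounded by $C\mathcal J$ on the disc. Cauchy's formula gives the last estimate. ∎

For admissible kernels with bounded $\Gamma$, Proposition 5 yields

$$
\hat Z=\frac{\delta^2Q}{2\sqrt{J'}}+O_P(1+h^{1/2})+o_P(h)\qquad(\nu\to\infty),\tag{14}
$$

$$
\hat Z=Z^0+\frac{\delta^2J(K,K')}{2\sqrt{J'}}+o_P(1+h)\qquad(m\to\infty).\tag{15}
$$

### 3. Consequences

*Proof of Theorem 1(b) and (c).* The Fourier series are nonnegative and positive near $0$, so all the integrals $\mathcal I$ are positive. By Lemma 1(iv), $J(K,K')/n\to\mathcal I(K,K')$ and $J'/n\to\mathcal I(K',K')$. Thus $K'$ is admissible, and $m\asymp\mathcal J\asymp n$. Since $q-1=\hat Z\sqrt{\hat J'}/n$, Eq. (15) gives (b).

For (c), take any sequence $\delta_n$ and pass to a subsequence on which $h$ converges in $[0,\infty]$. The shift in Eq. (15) is comparable to $h$. If the limit is finite, use Proposition 5(i). If it is infinite, both sides of (c) tend to $1$. ∎

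*Proof of Theorem 2(b).* It suffices to show that both error probabilities are eventually at most $\alpha$ along every sequence with $h\to\infty$. Along such a sequence $\nu\to\infty$.

Under $P_0$ we have $\hat Z=Z^0+o_P(1)$. Chebyshev's inequality bounds the false-alarm probability by $\alpha/2+o(1)$.

Under $P_\delta$, every subsequence has a further subsequence on which either $m\to\infty$ or $n\gamma$ has a finite limit. In the first case use Proposition 5(ii), and in the second use Lemma 4(i). In both, $Q/\mathcal J$ is bounded away from zero in probability. Equation (14) then gives $\hat Z\to\infty$ in probability. ∎

## Appendix C: The likelihood ratio

### 1. Second moment

Let $\Lambda_u$ be the density of $N(0,I+T)$ relative to $N(0,I)$. For $\|T\|,\|T'\|\le1/2$, Gaussian integration gives

$$
E_0\Lambda_u\Lambda_{u'}=\det(I-TT')^{-1/2}=e^{F+Y},\qquad F=\delta\delta'\operatorname{Re}u^*Bu',\quad Y=\sum_{k\ge2}\frac{\operatorname{tr}(TT')^k}{2k}.\tag{16}
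$$

Hölder's inequality for traces gives $|\operatorname{tr}(TT')^k|\le\frac12(\operatorname{tr}T^{2k}+\operatorname{tr}T'^{2k})$. Hence

$$
|Y|\le\tfrac16(\operatorname{tr}T^4+\operatorname{tr}T'^4),\qquad \big|Y-\tfrac14\operatorname{tr}(TT')^2\big|\le\operatorname{tr}T^6+\operatorname{tr}T'^6.\tag{17}
$$

Let $u,u'$ be independent, with kernels $K,K'$. For $t\ge0$, the function $e^{tF}$ is a power series in $u,\bar u,u',\bar u'$ with nonnegative coefficients. By Lemma 2, its mean is at most the Gaussian one:

$$
Ee^{tF}\le\det\big(I-\tfrac14t^2\delta^2\delta'^2BKBK'\big)^{-1}.\tag{18}
$$

This holds whenever the eigenvalues of the subtracted matrix, which are nonnegative, are below $1$.

For an event $\mathcal G\subset\{\|T\|\le1/2\}$ determined by $u$, put $\tilde\Lambda=E_u[1_{\mathcal G}\Lambda_u]$. Then $P_\delta-\tilde\Lambda P_0$ is a positive measure of mass $P(\mathcal G^c)$.

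*Proof of Theorem 2(a).* We may assume that $h$ is smaller than an absolute constant. Take $\mathcal G=\{\operatorname{tr}T^4\le1/16\}$. By Eq. (9), $P(\mathcal G^c)\le Ch^2$. On $\mathcal G\times\mathcal G$ the variable $Y$ is bounded. Equations (9) and (16)–(18) give

$$
E_0\tilde\Lambda^2\le\tfrac12Ee^{2F}+\tfrac12E[1_{\mathcal G\times\mathcal G}e^{2Y}]\le\tfrac12(1-\delta^4J)^{-1}+\tfrac12(1+Ch^2)\le1+Ch^2.
$$

Since $E_0\tilde\Lambda=P(\mathcal G)$, we obtain $E_0(\tilde\Lambda-1)^2\le Ch^2$. Thus $d_{\rm TV}(P_\delta,P_0)\le Ch$. ∎

### 2. Gaussian approximation

We allow $h$ to grow slowly, because Theorem 4 requires it.

**Proposition 6.** Let $K'=K$, $m\to\infty$ and $h^2=O(\log\log m)$. Put

$$
R=(\log m)^{1/4},\qquad\mathcal G=\{\|T\|\le\tfrac12,\ \operatorname{tr}T^4\le R^2\},\qquad f(z)=e^{\mu\min(z,R)-\mu^2/2}.
$$

Then $P(\mathcal G)\to1$ and $E_0(\tilde\Lambda-f(Z))^2\to0$.

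*Proof.* We have $e^{\mu^2}\le(\log m)^{O(1)}$. The supremum and the Lipschitz constant of $f$ are $m^{o(1)}$. By Eq. (9), for every $k$,

$$
P(\mathcal G^c)\le Ch^3m^{-1/2}+C_k(h/R)^{2k}.
$$

Taking $k$ large shows that $e^{\mu^2}P(\mathcal G^c)\to0$. We now estimate the three terms of the square.

First, Proposition 5(i) gives $E_0f(Z)^2\le e^{\mu^2}+o(1)$.

Second, the row sums of $BK$ bound its eigenvalues by $\lambda$, and $\delta^4\lambda^2=h^2/m$. For $t=1,2$, Eq. (18) therefore gives

$$
Ee^{tF}\le\exp\frac{t^2\mu^2}{1-h^2/m}.
$$

By Eqs. (9), (10) and (17), $\|Y1_{\mathcal G\times\mathcal G}\|_2\le m^{-1/2+o(1)}$, and $|Y|\le R^2$ on $\mathcal G\times\mathcal G$. Hence

$$
E_0\tilde\Lambda^2\le Ee^F+e^{R^2}\|e^F\|_2\,\|Y1_{\mathcal G\times\mathcal G}\|_2\le e^{\mu^2}+o(1).
$$

Third, $E_0[\tilde\Lambda f(Z)]=E_\delta[1_{\mathcal G}f(Z)]$. Proposition 5(ii) and (iii) give $\|Z-Z^0-\mu\|_2\le m^{-1/12+o(1)}$. Since $Z^0$ is independent of $u$,

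$$
E_0[\tilde\Lambda f(Z)]=P(\mathcal G)\,Ef(Z^0+\mu)+o(1)\ge P(\mathcal G)\,e^{\mu^2}\Phi(R-2\mu)-o(1)=e^{\mu^2}-o(1).
$$

The three estimates prove the claim. ∎

### 3. Optimal power

*Proof of Theorem 3(a).* Lemma 4(ii) gives the asymptotics of $J$ and shows that $\mu\asymp h$. Pass to a subsequence on which $\mu$ converges in $[0,\infty]$. Equation (15) and Proposition 5(i) give the formula for $P_\delta(\hat Z>z)$. Letting $z$ decrease to $z_\alpha$ gives $\pi_\alpha\ge\Phi(\mu-z_\alpha)-o(1)$.

For the converse we may assume that $\mu$ is bounded. Put $t=e^{\mu z_\alpha-\mu^2/2}$. By Proposition 6, every test $\chi$ of level $\alpha$ satisfies

$$
E_\delta\chi\le E_0[\chi f(Z)]+o(1)\le t\alpha+E_0(f(Z)-t)_++o(1).
$$

By Proposition 5(i), the right side is at most $\Phi(\mu-z_\alpha)+o(1)$. ∎

*Proof of Theorem 3(b).* Here $\|T\|\le\delta\to0$, and $\operatorname{tr}T^2\le2\delta^2n\beta$ is bounded. Thus, under $P_0$,

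$$
\log\Lambda_u=\tfrac12\xi^\top T\xi-\tfrac14\operatorname{tr}T^2+o_P(1).
$$

Take independent orientations $u^1,\dots,u^k$, each realized as in Lemma 4(i). By Eqs. (7) and (11), the conditional covariances of the forms $\frac12\xi^\top T_i\xi$ satisfy

$$
\tfrac12\operatorname{tr}T_iT_j\to\sigma^2\int_0^1\cos(\psi_i-\psi_j).
$$

Every fixed linear combination of the $T_i$ has operator norm tending to zero. Diagonalization and Lindeberg's theorem therefore give joint asymptotic normality. So $k^{-1}\sum_i\Lambda_{u^i}$ converges in law to the corresponding average over $\psi_1,\dots,\psi_k$ in the definition of $\Lambda_\infty$.

By Eq. (16), $E_0\Lambda_u^2$ is uniformly bounded. The two averages are thus within $O(k^{-1/2})$, in $L^2$, of $\Lambda=dP_\delta/dP_0$ and $\Lambda_\infty$, respectively. Hence $\Lambda\to\Lambda_\infty$ in law, with bounded second moments.

The Neyman–Pearson lemma gives $\pi_\alpha=\inf_{t\ge0}\{t\alpha+E_0(\Lambda-t)_+\}$. The infimum may be restricted to $t\le1/\alpha$, where the convergence is uniform. ∎

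## Appendix D: Unknown rotational diffusion coefficient

Write $b=b(\nu)$. Constants may depend on $\eta$.

### 1. False alarms of the scan test

The law $P_0$ does not depend on $\gamma$, so Proposition 5 applies with $\gamma=\gamma_k$ for each $k$. With probability tending to $1$, we have $\hat\nu/\nu=1+O(\nu^{-1/3})$, and only $O(\log\nu)$ indices are used. A union bound in Proposition 5(iv) gives

$$
\hat Z_k=(1+O(\nu^{-1/3}))Z_k+O(\nu^{-1/6})
$$

for all of them simultaneously, with probability tending to $1$. For large $\nu$, a rejection then implies that for some $k$,

$$
Z_k>\sqrt{2a\log(k+1)}+\sqrt{b/a}.
$$

The value of $m$ at $\gamma_k$ is at least $\frac14\min(\nu,a^k)$. By Proposition 5(i) and Chebyshev's inequality, the displayed event has probability at most

$$
(k+1)^{-a}e^{-b/(2a)}+\min(a/b,\,Ca^{-k/2})+C\nu^{-1/2}.
$$

The sum over the $O(\log\nu)$ indices tends to zero.

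### 2. Power of the scan test

Take any sequence with $\mu\ge(1+\eta)b=a^4b$. All thresholds in use satisfy $t_k\le(a+o_P(1))b$. After passing to a subsequence, one of three cases holds. In each, the chosen index belongs to the scan with probability tending to $1$.

*Case 1: $n\gamma$ has a finite limit.* Use $k=0$. Then $\tau\asymp n$ and $J'\asymp\nu^2\asymp\mathcal J$, so the kernel is admissible. By Lemma 4(i) with $g'=1$ and Eq. (14), $\hat Z_0/\mu$ is bounded away from zero in probability. The threshold $t_0$ is $o_P(\mu)$.

*Case 2: $n\gamma\to\infty$ and $n\gamma\le\nu^{3/2}$.* Here $m\to\infty$. Choose $k$ with $\gamma\le\gamma_k<a\gamma$. Lemma 1(iii) gives $a^{-2}J\le J'\le a^2J$ and $J(K,K')\ge J/a$. The kernel is admissible, and Eq. (15) gives

$$
\hat Z_k\ge(a^{-2}-o_P(1))\mu\ge(a^2-o_P(1))b.
$$

*Case 3: $n\gamma>\nu^{3/2}$.* Choose the largest $k$ with $a^k\le\nu^{3/2}$, and let $\tau_k$ be the value of $\tau$ at $\gamma_k$. Then $\gamma\ge\gamma_k$ and $\gamma_k\ell\to\infty$. Eventually $\tau\le\tau_k\le2\ell$, so $m\to\infty$.

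Multiply the trial kernel by $\tau/\tau_k$, which leaves $\hat Z_k$ unchanged. Both $\hat K$ and $\hat K'$ then lie between $\tau(1-|\omega|/\gamma_k)_+$ and $\tau$. Equation (3) gives $\int|\omega|\hat B^2\le C\ell^{-1}\int\hat B^2$. Together with Lemma 1(iv), this yields $J\sim J(K,K')\sim J'$. The rescaled kernel is admissible, and Eq. (15) gives $\hat Z_k=(1+o_P(1))\mu$.

In each case the test rejects with probability tending to $1$. This proves Theorem 4(a). ∎

### 3. Lower bound

Put $\mu=(1-\eta)b$ and $k=\lfloor\log\nu/(3\log\log\nu)\rfloor$. For $1\le i\le k$, choose $\gamma_i$ so that

$$
\tau_i=\ell\,\nu^{1/3}(\log\nu)^i .
$$

Then $\nu^{1/3}/2\le m_i\le\nu$ and $J_i\asymp n\tau_i/\ell^2$. Define $\delta_i$ by $\delta_i^2\sqrt{J_i}/2=\mu$. Since $\delta_i^4\le C\mu^2\nu^{-4/3}$, these are valid anisotropies for large $\nu$. Proposition 6 holds along every sequence of choices of $i$, and hence uniformly in $i$.

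Let

$$
\bar\Lambda=\frac1k\sum_{i=1}^k\tilde\Lambda_i\,1\{Z_i\le\mu+\sqrt\mu\}.
$$

Under the $i$th alternative, $Z_i-\mu$ is bounded in probability by Proposition 5. Thus $E_0\bar\Lambda\to1$.

For $i<j$, bounding the entries of $K_j$ by $1$ gives $J(K_i,K_j)\le n\tau_i/\ell^2$. Therefore

$$
\delta_i^2\delta_j^2J(K_i,K_j)\le C\mu^2\sqrt{\tau_i/\tau_j}\le C\mu^2(\log\nu)^{-1/2}\to0.
$$

Also $\operatorname{tr}T_i^4\le2\delta_i^4\nu\to0$ for every orientation path. Equations (16)–(18) give $E_0\tilde\Lambda_i\tilde\Lambda_j\le1+o(1)$, uniformly in $i\ne j$.

For the diagonal terms, Proposition 6 and $E_0f(Z_i)\le1+o(1)$ give

$$
E_0\big[\tilde\Lambda_i^2\,1\{Z_i\le\mu+\sqrt\mu\}\big]\le2E_0(\tilde\Lambda_i-f(Z_i))^2+2e^{\mu^2/2+\mu^{3/2}}E_0f(Z_i)\le(\log\nu)^{(1-\eta)^2+o(1)}.
$$

This is $o(k)$. It follows that $E_0\bar\Lambda^2\le1+o(1)$, so $\bar\Lambda\to1$ in $L^2(P_0)$.

The uniform mixture of the $k$ alternatives is at least $\bar\Lambda P_0$ as a measure. Its total variation distance from $P_0$ therefore tends to zero. The average power of any test over these alternatives is thus at most its false-alarm probability plus $o(1)$. This proves Theorem 4(b). ∎

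## References

[1] K. Takanami, D. Taniguchi, S. Enoki, M. Kuroda, Y. Okada and Y. Kabashima, *Detection of diffusion anisotropy from an individual short particle trajectory*, arXiv:2401.15909 (2024).

[2] Y. Han, A. M. Alsayed, M. Nobili, J. Zhang, T. C. Lubensky and A. G. Yodh, *Brownian motion of an ellipsoid*, Science **314**, 626 (2006).

[3] C. Ribrault, A. Triller and K. Sekimoto, *Diffusion trajectory of an asymmetric object: information overlooked by the mean square displacement*, Phys. Rev. E **75**, 021112 (2007).

[4] S. Roh, J. Yi and Y. W. Kim, *Analysis of diffusion trajectories of anisotropic objects*, arXiv:1508.07121 (2015).

[5] M. Balcerek, A. Pacheco-Pozo, A. Wyłomańska and D. Krapf, *Turning angle analysis reveals hidden anisotropies in intracellular transport*, arXiv:2608.07975 (2026).

[6] M. Carrasco, L. Hu and W. Ploberger, *Optimal test for Markov switching parameters*, Econometrica **82**, 765 (2014).

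[7] J. Bricmont, *The Gaussian inequality for multicomponent rotators*, J. Stat. Phys. **17**, 289 (1977).

[8] S. F. Edwards and A. Lenard, *Exact statistical mechanics of a one-dimensional system with Coulomb forces. II*, J. Math. Phys. **3**, 778 (1962).

[9] A. Gloter and J. Jacod, *Diffusions with measurement errors. I. Local asymptotic normality*, ESAIM Probab. Stat. **5**, 225 (2001).

[10] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models* (Springer, 2003).

[11] V. G. Spokoiny, *Adaptive hypothesis testing using wavelets*, Ann. Statist. **24**, 2477 (1996).

[12] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).

[13] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus* (Cambridge University Press, 2012).

[14] A. P. Dempster, N. M. Laird and D. B. Rubin, *Maximum likelihood from incomplete data via the EM algorithm*, J. R. Stat. Soc. B **39**, 1 (1977).
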